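# A Short Proof of the Local Convergence of a Distributed Augmented Lagrangian Method for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chatzipanagiotis and Zavlanos showed that the accelerated distributed augmented Lagrangians (ADAL) method converges to a local minimum of a smooth, separable problem with convex local constraints and linear coupling. Their theorem assumes a strong second-order condition, a large penalty parameter, and a starting point near the primal-dual solution. This paper gives a short, self-contained proof. One inequality, obtained by completing a square, both keeps the iterates near the solution and forces them to converge, so no sensitivity analysis is needed. The proof also widens the stepsize range from $\tau_j<1/q_j$ to $\tau_j<2/(q_j+1)$, where $q_j$ agents share constraint $j$. As the original proof also requires, each agent takes the local minimizer of its subproblem that lies near the solution. The dual iterates converge to a Lagrange multiplier, which is the prescribed one when the multiplier is unique. Two examples show that neither qualification can be dropped.**

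***Index Terms*—Augmented Lagrangian (AL), distributed optimization, local convergence, nonconvex optimization.**

## I. Introduction

Networked systems often consist of agents that have private costs and private constraints, and that interact only through a few shared resources. A standard model for $N$ such agents is

$$
\begin{aligned}
\min\quad & \sum_{i=1}^N f_i(x_i)\\
\text{subject to}\quad & \sum_{i=1}^N A_ix_i=b,\qquad x_i\in\mathcal X_i,\quad i=1,\dots,N.
\end{aligned}\tag{1}
$$

Here $\mathcal X_i\subseteq\mathbb R^{n_i}$ is closed and convex, $A_i\in\mathbb R^{m\times n_i}$, and $f_i$ is smooth but need not be convex.

In the *Accelerated Distributed Augmented Lagrangians* (ADAL) method, the agents minimize local augmented Lagrangians in parallel and then take damped primal and dual steps. Chatzipanagiotis and Zavlanos [1, Theorem 2] proved its local convergence under a strong second-order condition and a large penalty parameter. Their proof passes through five lemmas and a descent theorem. Because the descent estimate holds only near the solution, they also invoke a sensitivity theorem for augmented Lagrangians, and argue inductively that the iterates stay in that region.

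This paper simplifies the proof in two ways. First, we expand the change in the Lyapunov function directly and complete one square. This replaces the chain of estimates in [1, Lemmas 1–3 and Theorem 1], and it permits larger stepsizes.

Second, we reverse the order of localization and descent. We confine the subproblems to small balls, so that the descent inequality holds at every iteration by construction. For a good starting point, that same inequality shows that the ball constraints are never active. Both the sensitivity theorem and the induction disappear. What remains is two short lemmas and the proof of Theorem 1, which use only calculus, compactness, and the Cauchy–Schwarz inequality.

Theorem 1 makes explicit two conventions that are implicit in [1]. The solution of a nonconvex subproblem means its local minimizer near the reference point, which is where [1, Lemma 5] needs it to be. The dual limit is some multiplier at that point, which is what the proof of [1, Theorem 2] verifies. Section IV shows that the statement is false without these conventions. It also gives conditions under which globally solved subproblems produce the same iterates.

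### A. Related Literature

ADAL was introduced for convex problems by Chatzipanagiotis, Dentcheva, and Zavlanos [2]. The Lyapunov function used below, the shifted multiplier and its recursion, and the device of counting the agents in each constraint all come from [1], [2]. Lee, Chatzipanagiotis, and Zavlanos [3] let the multiplier in that function vary, as we do, to obtain complexity bounds in the convex case. He, Hou, and Yuan [4] analyze a related damped Jacobi scheme for convex problems as a contraction method.

We know of no proof of the nonconvex ADAL theorem other than that of [1]. The closest results concern other algorithms. Harwood [5] proves local convergence of the alternating direction method of multipliers (ADMM) by sensitivity analysis and induction. Subramanyam *et al.* [6] treat a proximal Jacobi scheme through perturbed problems. Xie, Yang, and Li [7] derive a descent inequality for nonconvex ADMM and obtain convergence under conditions on the initialization and the trajectory. The selection of a nearby local minimizer is classical [8], and is made explicitly in [5, Assumption 3] and [6, Assumption (A9)].

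Three further ingredients are borrowed, although all are proved here. Lemma 1 is the Finsler–Debreu convexification [9], which is also used in [1]. Restricting an iteration to a neighborhood and then using a decreasing distance to control it is familiar from the local proximal point theory of Pennanen [10] and Rockafellar [11]. The passage from a dual cluster point to a limit is Opial's argument [12].

Section II recalls the algorithm, and Section III contains the entire convergence proof. Section IV discusses the two conventions and is not needed for that proof.

## II. Preliminaries

Write $x=(x_1,\dots,x_N)$, $F(x)=\sum_i f_i(x_i)$, $A=[A_1\ \cdots\ A_N]$, and $\mathcal X=\prod_i\mathcal X_i$. The $j$th entry of a vector $v$ is $[v]_j$, and $\|v\|_M^2=\langle v,Mv\rangle$.

A point $x$ of a convex set $C$ is *stationary* for a function $g$ on $C$ if $\langle\nabla g(x),z-x\rangle\ge0$ for all $z\in C$. Every local minimizer is stationary. A strongly convex function has at most one stationary point on $C$.

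Let $q_j$ be the number of agents $i$ for which row $j$ of $A_i$ is nonzero, and let $q=\max_jq_j$. We discard vacuous constraints, so $q_j\ge1$.

### A. ADAL Algorithm

Fix a penalty parameter $\rho>0$ and stepsizes $T=\operatorname{diag}(\tau_1,\dots,\tau_m)$. Agent $i$ stores a vector $y_i^k\in\mathbb R^m$, which is denoted by $A_ix_i^k$ in [1]. With the residual $r^k=\sum_i y_i^k-b$, its local augmented Lagrangian is

$$
\Lambda_i^k(x_i)=f_i(x_i)+\langle\lambda^k,A_ix_i\rangle+\frac\rho2\|A_ix_i-y_i^k+r^k\|^2 .\tag{2}
$$

**Algorithm 1 (ADAL).** Choose $x^1$ and $\lambda^1$, and put $y_i^1=A_ix_i^1$. For $k=1,2,\dots$, perform the following steps.

1. Each agent computes a local minimizer $\hat x_i^k$ of
$$\min_{x_i\in\mathcal X_i}\Lambda_i^k(x_i).\tag{3}$$
2. Each agent sets
$$y_i^{k+1}=y_i^k+Td_i^k,\qquad\text{where } d_i^k=A_i\hat x_i^k-y_i^k.\tag{4}$$
3. The multiplier becomes
$$\lambda^{k+1}=\lambda^k+\rho Tr^{k+1}.\tag{5}$$

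If row $j$ of $A_i$ vanishes, then $[y_i^k]_j=[d_i^k]_j=0$ for all $k$, because $T$ is diagonal. Hence at most $q_j$ of the numbers $[d_1^k]_j,\dots,[d_N^k]_j$ are nonzero, however the points $\hat x_i^k$ are chosen.

Throughout, the stepsizes satisfy

$$
0<\tau_j<\frac{2}{q_j+1},\qquad j=1,\dots,m.\tag{6}
$$

Since $1/q_j\le 2/(q_j+1)$, this includes every stepsize allowed in [1]. We put

$$
\gamma=\min_j\ \min\{\tau_j,\ 2-(q_j+1)\tau_j\}\in(0,1).
$$

## III. Convergence of ADAL

We make three assumptions.

**(A1)** Each $\mathcal X_i$ is nonempty, closed, and convex.

**(A2)** Each $f_i$ is twice continuously differentiable on $\mathcal X_i$.

**(A3)** The point $x^*$ is feasible for (1), its set of Lagrange multipliers

$$
\mathcal M=\{\mu\in\mathbb R^m:\ \langle\nabla F(x^*)+A^\top\mu,\ x-x^*\rangle\ge0\ \text{ for all }x\in\mathcal X\}
$$

contains a vector $\lambda^*$, and $\langle s,\nabla^2F(x^*)s\rangle>0$ whenever $As=0$ and $s\neq0$.

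Assumption (A3) is the strong second-order condition (A4) of [1], in the form stated and used there. The remaining assumption of [1], solvability of the subproblems, is not needed.

Following [1], [3], define $\bar\lambda^k=\lambda^k+\rho(I-T)r^k$ and

$$
\phi_k(\mu)=\rho\sum_i\|y_i^k-A_ix_i^*\|_{T^{-1}}^2+\frac1\rho\|\bar\lambda^k-\mu\|_{T^{-1}}^2 .\tag{7}
$$

Thus $\phi_k(\lambda^*)$ is the Lyapunov function $\phi(x^k,\lambda^k)$ of [1]. We measure its decrease by

$$
E_k=\|r^k\|^2+\sum_i\|d_i^k\|^2 .
$$

Lemma 1 concerns only the problem, and Lemma 2 concerns only the algebra of one iteration. Combining them gives the descent inequality.

**Lemma 1:** Assume (A1)–(A3). There are $\sigma,\kappa,\delta>0$ with the following property. Put $\mathcal Z_i=\{x_i\in\mathcal X_i:\|x_i-x_i^*\|\le\delta\}$ and $\mathcal Z=\prod_i\mathcal Z_i$. Then, for all $x\in\mathcal Z$ and $\mu\in\mathcal M$,

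$$
\nabla^2F(x)+\sigma A^\top A\succeq\kappa I,\tag{8}
$$

$$
\langle\nabla F(x)+A^\top\mu,\ x-x^*\rangle\ge\kappa\|x-x^*\|^2-\sigma\|Ax-b\|^2 .\tag{9}
$$

*Proof:* Suppose that (8) fails for $(\sigma,\kappa,\delta)=(\ell,1/\ell,1/\ell)$ for every integer $\ell\ge1$. Then there are points $z^\ell\to x^*$ in $\mathcal X$ and unit vectors $s^\ell$ with

$$
\langle s^\ell,\nabla^2F(z^\ell)s^\ell\rangle+\ell\|As^\ell\|^2<1/\ell .
$$

The first term is bounded. A cluster point $s$ of $\{s^\ell\}$ is therefore a unit vector with $As=0$ and $\langle s,\nabla^2F(x^*)s\rangle\le0$, contradicting (A3). This proves (8).

Integrating (8) along the segment from $x^*$ to $x$ shows that $\langle\nabla F(x)-\nabla F(x^*),x-x^*\rangle$ is at least the right-hand side of (9). Adding the inequality that defines $\mathcal M$ gives (9). ∎

**Lemma 2:** Assume (6) and $Ax^*=b$. Let the updates (4), (5) be run with arbitrary points $\hat x_i^k\in\mathcal X_i$, and suppose that at iteration $k$

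$$
\langle\nabla\Lambda_i^k(\hat x_i^k),\ \hat x_i^k-x_i^*\rangle\le0,\qquad i=1,\dots,N.\tag{10}
$$

Then, for every $\mu\in\mathbb R^m$,

$$
\phi_{k+1}(\mu)\le\phi_k(\mu)-\gamma\rho E_k-2\langle\nabla F(\hat x^k)+A^\top\mu,\ \hat x^k-x^*\rangle .\tag{11}
$$

*Proof:* Drop the index $k$, mark the next iterate by $+$, and let $G$ be the inner product in (11). Put $e_i=y_i-A_ix_i^*$ and $\hat r=A\hat x-b$. Then

$$
A_i(\hat x_i-x_i^*)=e_i+d_i,\qquad \hat r=\sum_i(e_i+d_i)=r+\sum_id_i .
$$

By (4), $e_i^+=e_i+Td_i$ and $r^+=(I-T)r+T\hat r$. By (5), $\bar\lambda^+=\lambda+\rho r^+=\bar\lambda+\rho T\hat r$. Expanding the squares in (7) gives

$$
\phi^+-\phi=2\Big[\langle\bar\lambda-\mu,\hat r\rangle+\rho\sum_i\langle e_i,d_i\rangle\Big]+\rho\|\hat r\|_T^2+\rho\sum_i\|d_i\|_T^2 .\tag{12}
$$

Since $\lambda+\rho r=\bar\lambda+\rho Tr$, we have $\nabla\Lambda_i(\hat x_i)=\nabla f_i(\hat x_i)+A_i^\top(\bar\lambda+\rho Tr+\rho d_i)$. Summing (10) over $i$ therefore produces the same bracket:

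$$
G+\Big[\langle\bar\lambda-\mu,\hat r\rangle+\rho\sum_i\langle e_i,d_i\rangle\Big]+\rho\langle Tr,\hat r\rangle+\rho\sum_i\|d_i\|^2\le0 .
$$

Use this to bound the bracket in (12), and complete the square by $\|\hat r\|_T^2-2\langle Tr,\hat r\rangle=\|\hat r-r\|_T^2-\|r\|_T^2$. The result is

$$
\phi^+-\phi+2G\le\rho\Big(\Big\|\sum_id_i\Big\|_T^2-\|r\|_T^2-\sum_i\|d_i\|_{2I-T}^2\Big).
$$

By Cauchy–Schwarz, $(\sum_i[d_i]_j)^2\le q_j\sum_i[d_i]_j^2$. The right-hand side is thus at most

$$
-\rho\sum_j\Big(\tau_j[r]_j^2+\big(2-(q_j+1)\tau_j\big)\sum_i[d_i]_j^2\Big)\le-\gamma\rho E .\qquad∎
$$

We can now prove the main result. The constants $\sigma,\kappa,\delta$ and the sets $\mathcal Z_i$ are those of Lemma 1. They do not depend on $\rho$ or $T$.

**Theorem 1:** Assume (A1)–(A3) and (6), and suppose that

$$
\rho>\rho_0:=\frac{2\sigma(q+1)}{\gamma},\qquad \phi_1(\lambda^*)<2\kappa\delta^2 .
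$$

1. There is exactly one run of ADAL with $\hat x^k\in\mathcal Z$ for all $k$. Along it, $\hat x_i^k$ is the only stationary point of (3) in $\mathcal Z_i$, and hence the local minimizer of (3) closest to $x_i^*$.
2. Along this run, $\hat x^k\to x^*$ and $y_i^k\to A_ix_i^*$, and $\lambda^k$ converges to a multiplier in $\mathcal M$. In particular, $\lambda^k\to\lambda^*$ if the multiplier is unique.
3. The limit $x^*$ is a strict local minimum of (1).

*Proof:* Run (4), (5) with $\hat x_i^k$ chosen to minimize $\Lambda_i^k$ over the compact convex set $\mathcal Z_i$. Since $x_i^*\in\mathcal Z_i$, condition (10) holds for every $k$.

Each entry of $A\hat x^k-b=r^k+\sum_id_i^k$ is a sum of at most $q+1$ nonzero terms, so $\|A\hat x^k-b\|^2\le(q+1)E_k$. Inserting (9) into (11) now gives

$$
\phi_{k+1}(\mu)+\gamma(\rho-\rho_0)E_k+2\kappa\|\hat x^k-x^*\|^2\le\phi_k(\mu)\qquad\text{for all }\mu\in\mathcal M .\tag{13}
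$$

Taking $\mu=\lambda^*$ and summing over $k$, we obtain

$$
\sum_{k\ge1}\Big(\gamma(\rho-\rho_0)E_k+2\kappa\|\hat x^k-x^*\|^2\Big)\le\phi_1(\lambda^*)<2\kappa\delta^2 .\tag{14}
$$

*Part 1.* By (14), $\|\hat x^k-x^*\|<\delta$ for every $k$. Hence $\mathcal Z_i$ and $\mathcal X_i$ coincide near $\hat x_i^k$, so $\hat x_i^k$ is a local minimizer of (3). The constructed sequence is therefore a run of ADAL.

Since $\rho>\sigma$, the $i$th diagonal block of (8) gives $\nabla^2\Lambda_i^k=\nabla^2f_i+\rho A_i^\top A_i\succeq\kappa I$ on $\mathcal Z_i$. A stationary point of (3) that lies in $\mathcal Z_i$ is also stationary on $\mathcal Z_i$, so by strong convexity it equals $\hat x_i^k$. This proves uniqueness.

*Part 2.* By (14), $\hat x^k\to x^*$, $r^k\to0$, and $d_i^k\to0$. Consequently $y_i^k\to A_ix_i^*$ and $\bar\lambda^k-\lambda^k\to0$. Since $\phi_k(\lambda^*)$ is bounded, a subsequence of $\{\lambda^k\}$ converges to some $\mu$. Stationarity in (3) reads

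$$
\big\langle\nabla f_i(\hat x_i^k)+A_i^\top(\lambda^k+\rho r^k+\rho d_i^k),\ x_i-\hat x_i^k\big\rangle\ge0\qquad\text{for all }x_i\in\mathcal X_i .
$$

Passing to the limit along the subsequence and summing over $i$ gives $\mu\in\mathcal M$. By (13), $\phi_k(\mu)$ is nonincreasing. It tends to zero along the subsequence, and therefore along the whole sequence. Thus $\lambda^k\to\mu$.

*Part 3.* Let $x\in\mathcal Z$ be feasible, and put $x_t=x^*+t(x-x^*)$ for $0<t\le1$. Since $Ax_t=b$, inequality (9) gives $\frac{d}{dt}F(x_t)\ge\kappa t\|x-x^*\|^2$. Hence $F(x)\ge F(x^*)+\frac\kappa2\|x-x^*\|^2$. ∎

*Remark 1:* Inequality (13) also gives the descent property of [1, Theorem 1]. The sequence $\phi_k(\lambda^*)$ decreases strictly unless $E_k=0$ and $\hat x^k=x^*$. In that case (4), (5) leave the iterates unchanged, and the run has reached its limit.

*Remark 2:* For $q_j\ge2$, condition (6) admits $\tau_j=1/q_j$. This value is used in the experiments of [1], but lies outside the open range analyzed there.

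## IV. Examples

We now show that the two conventions in Theorem 1 are necessary. First, the nearby local minimizer cannot in general be replaced by a global one, even when global minimizers exist.

*Example 1:* Take one agent with variables $(u,v)\in\mathbb R\times[-1,1]$, the constraint $u=0$, and the cost

$$
f(u,v)=uv+v^2-2v^4 .
$$

Assumptions (A1)–(A3) hold with $x^*=(0,0)$ and $\lambda^*=0$. For fixed $v$, the local Lagrangian $f+\lambda u+\frac\rho2u^2$ is minimized at $u=-(\lambda+v)/\rho$, with value

$$
(v^2-2v^4)-\frac{(\lambda+v)^2}{2\rho}.
$$

The first term equals $(1-v^2)(1+2v^2)-1$, so it is smallest exactly when $|v|=1$. The second is smallest exactly when $|v|=1$ and $\lambda v\ge0$. Global minimizers therefore exist, and each has $|u|=(|\lambda|+1)/\rho\ge1/\rho$. If they are used, then $\{\hat x^k\}$ has no feasible cluster point, whatever the penalty parameter, stepsize, and starting point.

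Second, the dual limit cannot be prescribed when the multiplier is not unique.

*Example 2:* Suppose that $\mathcal M\neq\{\lambda^*\}$, as happens when a coupling constraint is repeated. Since $\mathcal M$ is convex, it contains vectors $\mu\ne\lambda^*$ arbitrarily close to $\lambda^*$. Start from $x^1=x^*$ and $\lambda^1=\mu$, so that $\phi_1(\lambda^*)$ is arbitrarily small. Each $x_i^*$ is then stationary for (3). The run of Theorem 1 is constant, and $\lambda^k=\mu$ for all $k$.

Example 1 fails because the agent can lower its cost without changing its contribution to the constraint. The next result, proved in the Appendix, shows that this is essentially the only obstruction to using global minimizers. Write $a_i=A_i(x_i-x_i^*)$ and

$$
h_i^t(x_i)=f_i(x_i)-f_i(x_i^*)+\langle\lambda^*,a_i\rangle+\frac t2\|a_i\|^2 .
$$

**Proposition 1:** Assume (A1)–(A3) and (6). Suppose that, for each $i$:

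- **(G1)** $x_i^*$ is the only minimizer of $f_i$ on $\{x_i\in\mathcal X_i:A_ix_i=A_ix_i^*\}$;
- **(G2)** the set $\{x_i\in\mathcal X_i:h_i^t(x_i)\le1\}$ is bounded for some $t>0$.

Then, for every sufficiently large $\rho$, there is $\varepsilon>0$ such that, if $\phi_1(\lambda^*)<\varepsilon$, every $\hat x_i^k$ in Theorem 1 is the unique global minimizer of (3).

Condition (G1) is automatic when $A_i$ has full column rank. Apart from ties, it is also necessary. Indeed, suppose that $z\in\mathcal X_i$ satisfies $A_iz=A_ix_i^*$ and $f_i(z)<f_i(x_i^*)$. Then $\Lambda_i^k(z)-\Lambda_i^k(x_i^*)$ is a negative constant, so global minimizers cannot converge to $x_i^*$ while $(y^k,\lambda^k)$ stays bounded.

Condition (G2) holds when $\mathcal X_i$ is compact. It also holds when, for some $t>0$, the function $f_i(x_i)+\frac t2\|A_ix_i-c\|^2$ has compact level sets in $\mathcal X_i$ for every $c$; take $c=A_ix_i^*-\lambda^*/t$. These are the two cases in which [1] verifies that the subproblems are solvable.

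## V. Conclusion

Under a strong second-order condition, a large penalty parameter, and a nearby starting point, the convergence of ADAL with locally solved subproblems follows from the single inequality (13). Its primal term keeps the subproblem solutions inside the region where the inequality holds. Its validity for every multiplier gives convergence of the whole dual sequence. The argument needs no sensitivity theory or rank condition, and it covers all stepsizes $0<\tau_j<2/(q_j+1)$.

## VI. Appendix

*Proof of Proposition 1:* We first claim that there are $t,\eta>0$ with $h_i^t\ge\eta$ on $\mathcal X_i\setminus\mathcal Z_i$. Otherwise, for every integer $\ell\ge1$ there is $z^\ell\in\mathcal X_i\setminus\mathcal Z_i$ with $h_i^\ell(z^\ell)<1/\ell$. Since $h_i^t$ is nondecreasing in $t$, condition (G2) makes this sequence bounded. A cluster point $z\in\mathcal X_i$ then satisfies

$$
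\|z-x_i^*\|\ge\delta,\qquad A_iz=A_ix_i^*,\qquad f_i(z)\le f_i(x_i^*),
$$

contradicting (G1). By monotonicity in $t$, one pair $(t,\eta)$ serves all agents.

Fix $\rho>\max\{\rho_0,t\}$, assume $\phi_1(\lambda^*)<2\kappa\delta^2$, and consider the run of Theorem 1. With $e_i^k=y_i^k-A_ix_i^*$, put

$$
w_i^k=\lambda^k-\lambda^*+\rho(r^k-e_i^k)=(\bar\lambda^k-\lambda^*)+\rho T\sum_le_l^k-\rho e_i^k .
$$

By (7) and (13), $\|w_i^k\|^2\le C\phi_k(\lambda^*)\le C\phi_1(\lambda^*)$, where $C$ depends only on $\rho$, $T$, and $N$. For $x_i\in\mathcal X_i\setminus\mathcal Z_i$, expanding (2) gives

$$
\Lambda_i^k(x_i)-\Lambda_i^k(x_i^*)=h_i^t(x_i)+\langle w_i^k,a_i\rangle+\frac{\rho-t}{2}\|a_i\|^2\ \ge\ \eta-\frac{C\phi_1(\lambda^*)}{2(\rho-t)} .
$$

This is positive when $\phi_1(\lambda^*)$ is small enough. Every point outside $\mathcal Z_i$ then has a larger value than $x_i^*\in\mathcal Z_i$. Hence $\hat x_i^k$, the unique minimizer on $\mathcal Z_i$, is the unique minimizer on $\mathcal X_i$. ∎
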